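# When Does the Maratos Effect Persist in Funnel SQP Methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the funnel restoration SQP method of Kiessling, Leyffer, and Vanaret near a regular minimizer of an equality-constrained problem. The method can reject the Newton step arbitrarily close to the solution. We ask whether these rejections can continue along a single run and slow it down. For the trust-region variant the answer is governed by the ratio $\nu$ of multiplier-weighted constraint curvature to Lagrangian curvature. With the default parameters and no second-order correction, every run converging to the solution is multistep Q-quadratic if $-735/64<\nu<\nu_+\approx5.399$ on the tangent space. Both constants are sharp in every dimension. Above the interval, an open set of initial states gives linear convergence with ratio $3/4$. Below it, the funnel update itself produces linear convergence with ratio $7/8$. For the line-search variant with a positive definite Hessian, runs that backtrack forever end up on finitely many hypersurfaces, whatever the value of $\nu$.

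## 1 Introduction and Background

We study the local behavior of sequential quadratic programming (SQP) for problems of the form
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{NCO}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are three times continuously differentiable and $1\le m<n$.

A test that forces global convergence may reject the Newton step arbitrarily close to a solution. This is the Maratos effect [11]. Filter methods [4, 5] and funnel methods [8] dispense with a penalty function, but an example in [6] shows that filters are not immune. Kiessling, Leyffer, and Vanaret [10] observe the same for their funnel method, and conclude that fast local convergence requires an additional device.

The fast-convergence results known to us for such methods all rely on one. Ulbrich [13] replaces the objective by the Lagrangian, Wächter and Biegler [15] use second-order corrections, and the methods of [7, 12] are nonmonotone. For merit functions there are also the watchdog technique [3] and modified decrease conditions [1]. The closest negative result is Yuan's example [16] of linear convergence of a trust-region method for nonsmooth optimization.

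One rejected step, however, does not determine a rate. In both runs printed in [10, Section 5.3.2], the rejections stop within two iterations and the residuals then fall quadratically. This is possible because each shortened step leaves a constraint violation that enters the next predicted reduction and can make a longer step acceptable. We determine when this self-correction succeeds.

**Contributions.** (i) We prove multistep Q-quadratic convergence of the trust-region funnel method, with its acceptance test unchanged, when a curvature ratio lies in an explicit interval. (ii) We show that both endpoints are sharp. The upper one comes from the Armijo test, and the lower one from the funnel update. (iii) We show that permanent backtracking in the line-search method is confined to hypersurfaces. We know of no earlier sharp criterion for the persistence of the Maratos effect.

**Outline.** The rest of this section fixes notation, and Section 2 states the algorithm. Sections 3 and 4 treat the trust-region and line-search variants. Section 5 applies the results to the example of [6], and Section 6 concludes.

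### Notation and Sufficient Optimality Conditions

We write $\|\cdot\|$ for the $\ell_\infty$ norm, $h(x)=\|c(x)\|_1$, $\mathcal L=f-\lambda^Tc$, and $z=(x,\lambda)$. The following holds throughout.

**Assumption 1.** The point $z^*=(x^*,\lambda^*)$ satisfies the KKT conditions, $\nabla c(x^*)$ has rank $m$, and $W=\nabla^2_{xx}\mathcal L(z^*)$ is positive definite on $\mathcal N=\ker\nabla c(x^*)^T$.

On $\mathcal N$ we use the inner product $\langle u,v\rangle=\frac12u^TWv$, with norm $|u|$. Define
$$Q(v)=\tfrac12\big(v^T\nabla^2c_j(x^*)v\big)_{j=1}^m,\qquad q(v)=\lambda^{*T}Q(v)=\tfrac12v^T\big(\nabla^2f(x^*)-W\big)v .$$
The *curvature ratio* of $u\in\mathcal N\setminus\{0\}$ is
$$\nu(u)=q(u)/|u|^2 .$$

For a point $z$ we put $e=x-x^*$, $t=\|e\|$, and $\varepsilon=\|z-z^*\|$. We assume $t>0$, since otherwise the method stops. A subscript $k$ denotes the iteration. The letters $C$ and $\gamma$ denote positive constants that are independent of $k$ and may change from line to line.

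## 2 The Funnel Restoration SQP Algorithm

We recall the ingredients of [10] and specify the choices left open there. The *state* of the method is $(x,\lambda,\tau)$, where the funnel width $\tau>0$ satisfies $\tau\ge h(x)$.

### 2.1 Subproblem Method: Sequential Quadratic Programming

Let $H=\nabla^2_{xx}\mathcal L(z)$ and $A=\nabla c(x)$. Call a step $d$ *consistent* if $c(x)+A^Td=0$. The QP subproblem maximizes the predicted reduction
$$\Delta m(d)=-\nabla f(x)^Td-\tfrac12d^THd$$
over consistent steps, subject to $\|d\|\le\Delta$ if a trust region is used. Near $z^*$, the matrix $H$ is uniformly positive definite on $\ker A^T$. The solution without a trust region is the Newton step $d^{\rm N}$, with multiplier $\lambda^{\rm N}$.

### 2.2 Globalization Strategy: The Funnel

Fix $\beta,\kappa,\sigma,\delta\in(0,1)$. A trial point $\hat x=x+d$ is tested as follows.

- If the switching condition $\Delta m(d)\ge\delta h(x)^2$ holds, the point is accepted when $h(\hat x)\le\tau$ and the Armijo condition $f(x)-f(\hat x)\ge\sigma\Delta m(d)$ holds. This is an *$f$-type* step, and $\tau$ is unchanged.
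- Otherwise it is accepted when $h(\hat x)\le\beta\tau$. This is an *$h$-type* step, and
$$\tau_{k+1}=(1-\kappa)h_{k+1}+\kappa\tau_k.\tag{1}$$

After an $f$-type step, (1) holds with "$\ge$". The defaults in [10] are $\sigma=10^{-4}$, $\beta=0.99$, $\kappa=1/2$, and $\tau_0=\max\{100,\,1.25h_0\}$.

### 2.3 Globalization Mechanism: Trust Region or Line Search

*Trust region.* Each inner loop starts from a radius of at least $\Delta^\circ>0$, as in [5] and in the global convergence proof of [10]. When $d$ is rejected, the radius becomes $\|d\|/2$. An accepted step takes its multiplier from the QP.

Let $d(\alpha)$ be the QP solution for the radius $\alpha\|d^{\rm N}\|$, where $0<\alpha\le1$. By strict convexity, $\|d(\alpha)\|=\alpha\|d^{\rm N}\|$. Near $z^*$ the method therefore tries $d(1),d(\frac12),d(\frac14),\dots$. We write $\alpha_k$ for the accepted fraction, and call the step *full* if $\alpha_k=1$ and *truncated* otherwise.

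*Line search.* The trial points are $x+\alpha d^{\rm N}$ for $\alpha=1,\frac12,\dots$, as long as $\alpha\ge\alpha_{\min}>0$. As in the proof of [10, Theorem 1], the switching condition uses $\Delta m(d^{\rm N})$ and the Armijo condition uses $\sigma\alpha\Delta m(d^{\rm N})$. As in [14], the new iterate is
$$\Phi_\alpha(z)=z+\alpha(d^{\rm N},\lambda^{\rm N}-\lambda).$$

### 2.4 Constraint Relaxation Strategy: Feasibility Restoration

Restoration is called when the QP is infeasible or the line search fails. We count a call as one iteration. It returns a point with $h_{k+1}\le\beta\tau_k$ and applies (1). We assume that near $x^*$ it satisfies
$$\|x_{k+1}-x_k\|=O(h_k),\qquad h_{k+1}=O(h_k^2),\tag{2}$$
as one minimum-norm Gauss–Newton step does. Theorems 2 and 3 do not use (2).

## 3 Local Convergence of Trust-Region Funnel SQP Algorithm

We start with the parameter range in which we compute the thresholds.

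**Assumption 2.** We have $\sigma\le1/5$, and some $\bar a\in\{\frac14,\frac18,\dots\}$ satisfies
$$(1-\bar a)^2<\beta,\qquad 4(1-2\bar a)^2<4\kappa+\beta(1-\kappa),\qquad 4(1-\bar a)^2>1+3\kappa.\tag{3}$$

The number $\bar a$ is necessarily the largest power of $\frac12$ that satisfies the third inequality. For every $\kappa$ outside a countable set, (3) holds for all $\beta$ close to one. The thresholds are
$$\nu_+=\frac{27(1-\sigma)}{5+4\sigma},\qquad \nu_-=\frac{(2-\bar a)(1-\bar a)^2}{\bar a}.$$
The defaults give $\bar a=1/8$, $\nu_+\approx5.399$, and $\nu_-=735/64$.

### 3.1 Estimates near the Solution

By Assumption 1, near $z^*$ there is a consistent step $d^\perp$ with $\|d^\perp\|\le Ch$.

**Lemma 1.** *The following estimates hold uniformly for $z$ near $z^*$.*

*(a) $e+d^{\rm N}=O(\varepsilon t)$ and $\lambda^{\rm N}-\lambda^*=O(\varepsilon t)$.*

*(b) If $d$ is consistent and $d=O(t)$, then*
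$$\begin{aligned}
c(x+d)&=Q(d)+O(\varepsilon\|d\|^2),\\
\Delta m(d)&=\lambda^{*T}c(x)-e^TWd-\tfrac12d^TWd+O(\varepsilon t^2),\\
f(x)-f(x+d)&=\Delta m(d)-q(d)+O(\varepsilon\|d\|^2).
\end{aligned}$$

*(c) If $d'$ is consistent and $\|d'\|\le\frac\alpha2\|d^{\rm N}\|$, then $\Delta m(d(\alpha))-\Delta m(d')\ge\gamma\alpha t^2$.*

*(d) If $\|d^\perp\|\le\frac\alpha2\|d^{\rm N}\|$, then every QP multiplier $\hat\lambda$ at $d(\alpha)$ satisfies $\hat\lambda-\lambda^*=O(t)$.*

*Proof.* We have $\nabla f(x)=A\lambda^*+We+O(t^2)$ and $H=W+O(\varepsilon)$. Hence
$$H(e+d^{\rm N})-A(\lambda^{\rm N}-\lambda^*)=O(\varepsilon t),\qquad A^T(e+d^{\rm N})=O(t^2).$$
The KKT matrix has a bounded inverse, which gives (a). Part (b) follows from the same two expansions, Taylor's theorem, and $A^Td=-c(x)$.

For consistent $d$ we have
$$\Delta m(d)=\Delta m(d^{\rm N})-\tfrac12(d-d^{\rm N})^TH(d-d^{\rm N}).\tag{4}$$
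The step $d'+\frac\alpha2(d^{\rm N}-d')$ is consistent and has norm at most $\alpha\|d^{\rm N}\|$. Compared with $d'$, it multiplies the last term of (4) by $(1-\alpha/2)^2$. Since $\|d'-d^{\rm N}\|\ge\frac12\|d^{\rm N}\|$, we obtain (c).

For (d), let $d=d(\alpha)$. The QP optimality conditions give $A(\hat\lambda-\lambda^*)-\zeta=O(t)$, where the trust-region multiplier $\zeta$ satisfies $\zeta^Td=\|\zeta\|_1\|d\|$. Multiplying by $d-d^\perp\in\ker A^T$ yields
$$\tfrac12\|\zeta\|_1\|d\|\le\zeta^T(d-d^\perp)=O(t\|d\|).$$
Thus $\zeta=O(t)$, and (d) follows. ∎

By Lemma 1 and (2), every trust-region or restoration iteration near $z^*$ satisfies
$$t_{k+1}=O(t_k),\qquad h_{k+1}=O(t_k^2).\tag{5}$$

**Lemma 2.** *There is $C_1$ such that, near $z^*$, both variants accept the full step whenever $|\lambda^{*T}c(x)|\ge C_1t^2$. If $q$ is positive or negative definite on $\mathbb R^n$, then a full step taken sufficiently close to $z^*$ is followed only by full steps, and $z_k\to z^*$ Q-quadratically.*

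*Proof.* The hypothesis gives $\tau\ge h\ge C_1t^2/\|\lambda^*\|$ and $|\Delta m(d^{\rm N})|\ge(C_1-C)t^2$. Both $h(x+d^{\rm N})$ and the difference between actual and predicted reduction are $O(t^2)$. For large $C_1$, the step therefore passes whichever test applies.

If $q$ is definite, a full step gives $|\lambda^{*T}c_{k+1}|\ge\gamma t_k^2$, $t_{k+1}=O(\varepsilon_kt_k)$, and $\varepsilon_{k+1}=O(\varepsilon_k^2)$. The second claim follows by induction. ∎

**Lemma 3.** *Suppose that a trust-region run converges to $z^*$. Then for all large $k$: (a) $\tau_k\ge\gamma t_k^2$; (b) every fraction tried is at least $\gamma$; (c) restoration is called only if $h_k\ge\gamma t_k$.*

*Proof.* (a) We first show that the iteration is of $f$-type if $\rho=\sqrt\tau/t$ is sufficiently small. By Lemma 1(b), we can fix $\theta>0$ so that every trial point with $\alpha\le2\theta\rho$ has violation at most $\tau$. Note that $h\le\rho^2t^2$. For small $\rho$ and every $\alpha\in[\theta\rho,1]$, Lemma 1(c) thus applies with $d'=d^\perp$. The QP is feasible, and
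$$\Delta m(d(\alpha))\ge\gamma\alpha t^2-Ch\ge\tfrac\gamma2\alpha t^2\ge\delta h^2 .$$
The error in this prediction is $O(\alpha^2t^2)$. For small $\rho$, a power of $\frac12$ in $[\theta\rho,2\theta\rho]$ therefore passes the Armijo test as well. The inner loop ends with an $f$-type step at or before that fraction.

Consequently, if iteration $j-1$ is late and not of $f$-type, then $\tau_j\ge\kappa\tau_{j-1}\ge\gamma t_{j-1}^2$, and so $t_j^2\le C\tau_j$. If there are finitely many such iterations, then $\tau_k$ is eventually constant and (a) holds. Otherwise, given $k$, take the last such $j\le k$. Then $\tau_k=\tau_j$ and $f_k\le f_j$. We have
$$f(x)-f(x^*)=\lambda^{*T}c(x)+\tfrac12e^TWe+O(t^3),$$
and $e$ is within $O(h+t^2)$ of $\mathcal N$. Hence
$$\gamma t_k^2-Ch_k\le f_k-f(x^*)\le f_j-f(x^*)\le C(h_j+t_j^2)\le C\tau_k.$$
Since $h_k\le\tau_k$, this proves (a).

(b) By (a), trial points with $\alpha$ below a fixed constant have violation at most $\beta\tau$. Such a point can be rejected only by the Armijo test, and then $0\le\Delta m(d(\alpha))\le C\alpha^2t^2$. If both $\alpha$ and $\alpha/2$ are rejected, Lemma 1(c) with $d'=d(\alpha/2)$ gives $\gamma\alpha\le C\alpha^2$. This bounds the fractions from below.

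(c) An infeasible QP has $\alpha\|d^{\rm N}\|<\|d^\perp\|\le Ch$. Now apply (b). ∎

### 3.2 Reduction to a Scalar Model

A truncated step is generally not parallel to the Newton step. We show that the two become parallel during a long sequence of truncated steps.

Let $K=\{v\in\mathcal N:\|v\|\le1\}$. For $E\in\mathcal N\setminus\{0\}$, let $D(E,\alpha)$ minimize $|E+D|$ over $D\in\alpha\|E\|K$. For fixed $\alpha$,
$$z\to z^*,\quad e/t\to E\in\mathcal N\qquad\Longrightarrow\qquad d(\alpha)/t\to D(E,\alpha).\tag{6}$$
Indeed, $c(x)/t\to0$ and $A$ has full rank, so each point of $\mathcal N$ with norm below $\alpha$ is a limit of feasible steps divided by $t$. By (4) and Lemma 1(a), every limit point of $d(\alpha)/t$ is then the unique minimizer $D(E,\alpha)$.

Call $u\in\mathcal N$ with $\|u\|=1$ *aligned* if
$$\langle u,v-u\rangle\le0\quad\text{for all }v\in K.$$
In that case $D(u,\alpha)=-\alpha u$ for all $\alpha\in(0,1]$. There are finitely many aligned directions. To see this, let $u$ lie in the relative interior of a face of the polytope $K$. Then $\langle u,\cdot\rangle$ is constant on that face, so $u$ is the projection of the origin onto its affine hull.

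The next lemma uses the standard monotonicity argument for proximal steps [9]. It is a discrete counterpart of results on asymptotic profiles of homogeneous gradient flows [2].

**Lemma 4.** *Let $E_0\in\mathcal N\setminus\{0\}$ and $E_{i+1}=E_i+D(E_i,a_i)$, with $\gamma\le a_i\le\frac12$. Then $u_i=E_i/\|E_i\|$ converges to an aligned direction.*

*Proof.* Write $E_{i+1}=E_i-\Delta_iv_i$, where $\Delta_i=a_i\|E_i\|$ and $\|v_i\|=1$. Optimality gives
$$\langle E_{i+1},v-v_i\rangle\le0\quad\text{for all }v\in K.\tag{7}$$
Add (7) at index $i$ with $v=v_{i+1}$ to (7) at index $i+1$ with $v=v_i$. The result is $\langle v_{i+1},v_{i+1}-v_i\rangle\le0$, which implies
$$|v_{i+1}-v_i|^2\le|v_i|^2-|v_{i+1}|^2 .$$
Thus $v_{i+1}-v_i\to0$.

Since $-a_iE_i$ is feasible, $|E_{i+1}|\le(1-\gamma)|E_i|$. Therefore
$$E_i=\sum_{l\ge0}\Delta_{i+l}v_{i+l},\qquad \Delta_{i+l}\le C(1-\gamma)^l\|E_i\|.$$
By dominated convergence, $u_i$ differs from a positive multiple of $v_i$ by $o(1)$. Both have norm one, so $u_i-v_i\to0$ and $u_{i+1}-u_i\to0$. By (7), every limit point of $u_i$ is aligned. As there are finitely many aligned directions, the sequence converges. ∎

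The acceptance test can now be written in terms of the previous fraction $a$ and the trial fraction $\alpha$. For an aligned $u$, put $\nu=\nu(u)$ and
$$b=\|Q(u)\|_1,\qquad y(a)=\frac{a^2}{(1-a)^2},\qquad P(a,\alpha)=\nu y(a)+\alpha(2-\alpha).$$
Note that $\nu\ne0$ implies $b>0$.

**Lemma 5.** *Consider any sequence with $z\to z^*$ and $e/t\to u$, where $u$ is aligned. Fix $\alpha$, and let $\hat x=x+d(\alpha)$ and $\hat t=\|\hat x-x^*\|$. Then*
$$\hat t/t\to1-\alpha,\qquad h(\hat x)/t^2\to b\alpha^2,\qquad c(\hat x)/\hat t^{\,2}\to y(\alpha)Q(u)\quad(\text{if }\alpha<1).$$
*If also $c(x)/t^2\to y(a)Q(u)$, then $\delta h(x)^2/t^2\to0$ and*
$$\frac{\Delta m(d(\alpha))}{t^2|u|^2}\to P(a,\alpha),\qquad \frac{f(x)-f(\hat x)}{t^2|u|^2}\to P(a,\alpha)-\nu\alpha^2 .$$

*Proof.* By (6), $d(\alpha)/t\to-\alpha u$. Substitute this into Lemma 1(b). ∎

### 3.3 Multistep Quadratic Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $-\nu_-<\nu(u)<\nu_+$ for every aligned direction $u$. Then for every trust-region run with $z_k\to z^*$ there are $N$ and $C$ such that*
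$$\|x_{k+N}-x^*\|\le C\|x_k-x^*\|^2\quad\text{for all large }k.$$
*If, in addition, $q$ is definite on $\mathbb R^n$ and restoration is called finitely often, then all late steps are full and $z_k\to z^*$ Q-quadratically.*

*Proof.* We first show that the number of consecutive truncated steps is eventually bounded. Suppose instead that iterations $k_j-1,\dots,k_j+j$ are truncated, with $k_j\to\infty$.

Late truncated steps have $t_{k+1}/t_k\in[\frac13,2]$, so (5) gives $h_{k+1}=O(t_{k+1}^2)$. By Lemma 3(b), only finitely many fractions occur. Pass to a diagonal subsequence along which, for each $i\ge0$, the fraction $\alpha_{k_j+i}$ is eventually constant and
$$e_{k_j+i}/t_{k_j}\to E_i\in\mathcal N\setminus\{0\}.$$
By (6) and Lemma 4, $E_i/\|E_i\|$ tends to an aligned direction $u$.

For each $l$, choose $j\ge2l$ so large that $e_{k_j+i}/t_{k_j+i}$ is within $1/l$ of $E_i/\|E_i\|$ for $l\le i\le2l$, and keep only that part of the block. After relabeling and passing to a further subsequence, we have for every $i\ge-1$, with $k=k_j+i$ and $j\to\infty$,
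$$e_k/t_k\to u,\qquad \alpha_k\to a_i\in[\gamma,\tfrac12],\qquad \tau_k/t_k^2\to T_i\in(0,\infty].$$
Positivity of $T_i$ comes from Lemma 3(a).

For $i\ge0$, Lemma 5 applies with $a=a_{i-1}$. Together with $h\le\tau$ and (1), it gives
$$T_i\ge b\,y(a_{i-1}),\qquad T_{i+1}\ge(1-\kappa)b\,y(a_i)+\frac{\kappa T_i}{(1-a_i)^2}.\tag{8}$$
If $P(a_{i-1},a_i)>0$, the step is of $f$-type for large $j$, and
$$T_{i+1}=T_i/(1-a_i)^2.\tag{9}$$
Every trial fraction $\alpha>a_i$ is rejected. Hence at least one of the following holds, with $P=P(a_{i-1},\alpha)$:

- **(A)** $P\ge0$ and $\nu\alpha^2\ge(1-\sigma)P$;
- **(F)** $b\alpha^2\ge T_i$;
- **(H)** $P\le0$ and $b\alpha^2\ge\beta T_i$.

We consider two cases.

1. *$0\le\nu<\nu_+$.* Here $P>0$ always, so (H) is impossible. By (9), $T_i\to\infty$, so (F) is impossible for large $i$. With $a=a_{i-1}$ and $\alpha=2a$, condition (A) is equivalent to
$$\nu\ge g(a):=\frac{4(1-\sigma)(1-a)^3}{a\,[4(1-a)^2-1+\sigma]}.$$
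We have $g(\frac14)=\nu_+$. Since $\sigma\le\frac15$, also $g(\frac12)=(1-\sigma)/\sigma>\nu_+$. For $a\le\frac18$,
$$g(a)\ge(1-\sigma)(1-a)/a\ge7(1-\sigma)>\nu_+.$$
Thus $2a_{i-1}$ cannot be rejected, and $a_i\ge2a_{i-1}$ for all large $i$. This contradicts $a_i\le\frac12$.

2. *$-\nu_-<\nu<0$.* Here (A) is impossible and $b>0$. The function $(2-a)(1-a)^2/a$ is decreasing on $(0,1)$, so
$$P(a,a)>0\quad\text{for }a\le\bar a.\tag{10}$$
The fraction $\alpha=a=a_{i-1}$ cannot be rejected. Condition (F) fails because $T_i\ge by(a)>ba^2$. Condition (H) fails by (10) if $a\le\bar a$. If $a>\bar a$, it fails because (3) gives $\beta y(a)>a^2$. Therefore $a_i$ is nondecreasing and eventually equals a constant $a$.

   From then on $2a$ is always rejected, so $\beta T_i\le4ba^2$. If $a\le\bar a$, then (9) and (10) give $T_i\to\infty$, a contradiction. If $a\ge2\bar a$, put $T=\liminf T_i\in(0,\infty)$. By (8),
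$$\big((1-a)^2-\kappa\big)T\ge(1-\kappa)ba^2\ge\tfrac14\beta(1-\kappa)T,$$
which contradicts the second inequality in (3).

Hence there is $N_0$ such that any $N_0$ consecutive late iterations contain a full step or a restoration. We claim that such an iteration $k$ satisfies
$$t_{k+1}=O(t_{k-2}^2).\tag{11}$$
For a restoration, Lemma 3(c) and (5) give $t_k=O(h_k)=O(t_{k-1}^2)$, which implies (11).

For a full step, $t_{k+1}=O(t_k\varepsilon_k)$. If iteration $k-1$ was a full step, or a truncated step covered by Lemma 1(d), then $\varepsilon_k=O(t_{k-1})$ and (11) follows. Otherwise Lemma 3(b) or (c) gives $t_{k-1}=O(h_{k-1})=O(t_{k-2}^2)$, and (11) follows again.

Combining (11) with (5) proves the rate with $N=N_0+2$. If restoration is called finitely often, then full steps occur infinitely often, and the last assertion follows from Lemma 2. ∎

### 3.4 Linear Convergence beyond the Thresholds

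Call $u$ a *softest direction* if it minimizes $|u|$ over $\{u\in\mathcal N:\|u\|=1\}$. The ellipsoid $\{v\in\mathcal N:|v|\le|u|\}$ then lies in $K$ and touches its boundary at $u$. So $K$ has only one supporting hyperplane at $u$, namely $\langle u,v-u\rangle=0$. Thus $u$ is aligned and lies in the relative interior of a facet. For fixed $a<1$ it follows that
$$E+D(E,a)\ \text{is a positive multiple of }u\quad\text{for all }E\in\mathcal N\text{ near }u.\tag{12}$$
Indeed, choose $s$ so that $v=(E-su)/(a\|E\|)$ lies on that hyperplane. For $E$ near $u$, the number $s$ is near $1-a$ and $v$ lies in the facet. Hence $D=su-E$ satisfies the optimality condition (7).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $u$ be a softest direction. Suppose that either*

*(a) $\nu(u)>\nu_+$, and put $a=\frac14$; or*

*(b) $\nu(u)<-\nu_-$, and put $a=\bar a$.*

*Then there is an open set of states, containing points with $z$ arbitrarily close to $z^*$, from which the trust-region method never calls restoration, takes $\alpha_k=a$ for every $k$, and converges to $z^*$ with*
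$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to1-a .$$
*In case (a) the set includes states with the default initial funnel width.*

*Proof.* We first check the acceptance pattern in the scalar model. Let $T$ stand for $\tau/t^2$.

In case (a), take $T>b+1$. Then the funnel rejects no trial point, and $P>0$. The Armijo test is decided by the sign of
$$\chi(\alpha)=\nu\alpha^2-(1-\sigma)P(\tfrac14,\alpha).$$
We have $\chi(\frac14)<0$ because $\frac1{16}<\frac{1-\sigma}9$, and $\chi(\frac12)>0$ because $\nu>\nu_+$. Convexity gives $\chi(1)>0$. So the fractions $1$ and $\frac12$ are rejected, and $\frac14$ is accepted as an $f$-type step.

In case (b), take $T$ near
$$T^*=\frac{(1-\kappa)ba^2}{(1-a)^2-\kappa}.$$
The third inequality in (3) gives $\kappa<(1-a)^2$ and $T^*<4ba^2$. So every fraction $\alpha\ge2a$ leaves the funnel. Moreover $T^*>by(a)$, and hence $\beta T^*>ba^2$ by the first inequality in (3). Finally, $P(a,a)<0$. So $a$ is accepted as an $h$-type step.

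Let $\mathcal S$ be the open set of states satisfying
$$0<t<r,\quad\|\lambda-\lambda^*\|<\sqrt r,\quad\Big\|\frac et-u\Big\|<\eta',\quad\Big\|\frac{c(x)}{t^2}-y(a)Q(u)\Big\|<\eta,\quad \frac\tau{t^2}\in I,$$
where $I=(b+1,\infty)$ in case (a) and $I=(T^*-\eta,T^*+\eta)$ in case (b). The conditions on $x$ hold at $x^*+su+s^2w$ for all small $s>0$, if $w$ solves $\nabla c(x^*)^Tw=(y(a)-1)Q(u)$.

All the scalar inequalities above are strict, and Lemma 5 applies to arbitrary sequences of states. Hence the same acceptance pattern, and $h<\tau$, hold throughout $\mathcal S$ whenever $\eta,\eta',r$ are small enough. Fix such an $\eta$.

We now make $\mathcal S$ invariant. Mark the next state by $+$. As $\eta',r\to0$, Lemma 5 gives, uniformly on $\mathcal S$,
$$t_+/t\to1-a,\qquad c(x_+)/t_+^2\to y(a)Q(u).$$
In case (a), $T_+>T$. In case (b), the update (1) gives
$$T_+-T^*=\frac{\kappa}{(1-a)^2}(T-T^*)+o(1).$$
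Thus the first, fourth, and fifth conditions are preserved for small $\eta'$ and $r$.

Fix such an $\eta'$, small enough that (12) holds whenever $\|E-u\|\le\eta'$. As $r\to0$, all limit points of $e/t$ lie in $\mathcal N$. By (6) and (12), $e_+/t_+\to u$ uniformly. Lemma 1(d) gives $\lambda_+-\lambda^*=O(t)$. So the other two conditions are preserved for small $r$.

A run starting in $\mathcal S$ therefore stays there, and $t_k$ decreases geometrically. The same estimates give $\lambda_k\to\lambda^*$, $e_k/t_k\to u$, and $t_{k+1}/t_k\to1-a$. ∎

When $n-m=1$, the ratio $\nu$ is a single number, and Theorems 1 and 2 cover all its values except the two endpoints.

**Remark 1.** Case (b) needs a narrow funnel, but it is compatible with the default initialization. Replacing $(f,c,\lambda,\tau)$ by $(S^2f,Sc,S\lambda,S\tau)$ with $S>0$ changes neither $\nu$ nor the primal iterates of these runs. With the default parameters, $\tau/h$ is close to $49/34>1.25$ on $\mathcal S$. Taking $S=100/\tau_0$ therefore produces the default width.

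**Remark 2.** In case (a) all steps are of $f$-type, and $h_{k+1}/h_k$ is close to $9/16$. The filter method described in [10] adds no entries and generates the same iterates, so it too converges only linearly.

**Remark 3.** Dropping the lower bound $\Delta^\circ$ does not eliminate slow runs. If $\nu(u)>(1-\sigma)/\sigma$, the proof of case (a) works with $a=\frac12$. Doubling the accepted radius then already makes room for the next Newton step.

## 4 Local Convergence of Line-Search Funnel SQP Algorithm

A damped line-search step retains a fraction $1-\alpha$ of the old constraint value, while $t^2$ shrinks by $(1-\alpha)^2$. This makes repeated backtracking unstable. Call a run *stalled* if $z_k\to z^*$ and all late iterations are accepted steps with $\alpha_{\min}\le\alpha_k\le\frac12$.

**Assumption 3.** The matrix $W$ is positive definite, so that no convexification is needed near $z^*$. Moreover, $\kappa\ge\frac12$ and $\beta\ge\frac34$.

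**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(a) For each trial step size $\alpha\le\frac12$ there is a $C^1$ hypersurface $M_\alpha\subset\mathbb R^{n+m}$, possibly empty, with the following property. Every stalled run satisfies $\alpha_k=\alpha$ and $z_k\in M_\alpha$ for some $\alpha$ and all large $k$.*

*(b) Let $\alpha_{\min}$ be sufficiently small, depending on the problem, and use the default $\tau_0$. From almost every $z_0$ near $z^*$, the method accepts a full step after finitely many iterations. If $q$ is definite on $\mathbb R^n$, it then converges Q-quadratically.*

*Proof.* By Lemma 1 and Taylor's theorem, with $d=d^{\rm N}$,
$$\begin{aligned}
c(x+\alpha d)&=(1-\alpha)c(x)+\alpha^2Q(e)+O(\alpha^2\varepsilon t^2),\\
\Delta m(d)&=\lambda^{*T}c(x)+\tfrac12e^TWe+O(\varepsilon t^2),\\
f(x)-f(x+\alpha d)&=\alpha\Delta m(d)+\tfrac\alpha2d^THd-\tfrac{\alpha^2}2d^T\nabla^2f(x^*)d+O(\alpha^2t^3).
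\end{aligned}\tag{13}$$

Consider a stalled run and any indices $k_j\to\infty$. Along a diagonal subsequence, iteration $k_j+i$ has an eventually fixed type and step size $a_i$. Also $e_{k_j+i}/t_{k_j+i}\to u$, with the same $u\in\mathbb R^n$ for all $i$, because $e_{k+1}=(1-\alpha_k)e_k+o(t_k)$. Put $w=\frac12u^TWu>0$ and $\bar q=q(u)$. We use this construction twice.

*Step 1: $\tau_k/t_k^2\to\infty$.* The full step has violation $O(t_k^2)$. Once $\tau_k/t_k^2$ exceeds a fixed constant, rejection of that step forces the switching condition to hold. The iteration is then of $f$-type, and the ratio grows geometrically from there on. It therefore suffices to rule out a bounded ratio.

If the ratio is bounded, there are infinitely many $h$-type iterations, and we choose the $k_j$ among them. We may assume that $\tau/t^2$ and $c/t^2$ at iteration $k_j+i$ have limits $T_i$ and $R_i$, bounded in $i$. By (13),
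$$R_i=(1-a_i)R_{i+1}-\frac{a_i^2}{1-a_i}Q(u).$$
Iterating and using boundedness gives $R_i=-\xi_iQ(u)$ with $\xi_i>0$. Step $0$ is of $h$-type, so $\lambda^{*T}R_0+w\le0$. In particular $Q(u)\ne0$.

The ratios $\tau_k/h_k$ and $h_{k+1}/h_k$ thus have limits
$$\rho_i\ge1,\qquad \theta_i=1-a_i-a_i^2/\xi_i\in(0,1).$$
At an $f$-type step, $\rho_{i+1}=\rho_i/\theta_i>\rho_i$. At an $h$-type step, acceptance of $a_i$ and rejection of $2a_i$ give
$$\theta_i\le\beta\rho_i\le|1-2a_i-4a_i^2/\xi_i| .$$
The expression inside the absolute value is smaller than $\theta_i$, so it is at most $-\beta\rho_i$. It equals $4\theta_i-3+2a_i$, whence $4\theta_i\le3-\beta\rho_i$. Thus $\beta\rho_i<3$, and
$$\rho_{i+1}=1-\kappa+\frac{\kappa\rho_i}{\theta_i}\ge\frac12+\frac{2\rho_i}{3-\beta\rho_i}\ge\rho_i+\frac1{18}.$$
For the last inequality, the fraction is at least $\rho_i$ if $\beta\rho_i\ge1$. Otherwise it is at least $\frac23\rho_i$, and $\rho_i<\frac43$.

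Only finitely many indices $i$ can therefore be of $h$-type. Since $T_i>0$, this gives $T_i\to\infty$, a contradiction.

*Step 2: the step size is eventually constant.* By Step 1, all late iterations satisfy the switching condition. All late trial points lie in the funnel, since their violation is at most $(1-\alpha)\tau+C\alpha^2t^2\le\tau$. So only the Armijo test rejects.

By (13), the switching condition bounds $\lambda^{*T}c_k/t_k^2$ from below, and rejection of the full step bounds it from above. Take any $k_j\to\infty$, and let $s_i$ be subsequential limits of this ratio at iterations $k_j+i$. Define the increasing function $\ell(s)=w+(1-\sigma)(s+w)$. The switching condition, acceptance of $a_i$, and rejection of $2a_i$ give
$$s_i+w\ge0,\qquad a_i(w+\bar q)\le\ell(s_i)\le2a_i(w+\bar q).\tag{14}$$
In particular $\bar q\ge0$. The first line of (13) gives
$$s_{i+1}-s_i=\frac{a_i}{1-a_i}\,\omega_i,\qquad \omega_i:=s_i+\frac{a_i}{1-a_i}\,\bar q .$$

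If $\omega_i>0$, then $s_{i+1}>s_i$. By (14), $a_{i+1}>a_i/2$, so $a_{i+1}\ge a_i$ and $\omega_{i+1}>\omega_i$. By induction $s_i\to\infty$, which is impossible. In the same way, $\omega_i<0$ gives $a_{i+1}\le a_i$ and $s_i\to-\infty$. Hence $\omega_i=0$ for all $i$, and $s_i$ is constant.

If $\bar q=0$, then $s_i=0$ and $\ell(0)>w$ contradicts (14). So $\bar q>0$, and $a_i$ is constant. If $\alpha_{k+1}\ne\alpha_k$ held infinitely often, choosing those indices as the $k_j$ would give a contradiction. We have also shown that $\lambda^*\ne0$, so $\nabla f(x^*)\ne0$, and that
$$\nabla f(x^*)^Te_k=\lambda^{*T}c_k+O(t_k^2)=O(t_k^2).\tag{15}$$

*Step 3: the hypersurfaces.* If $\nabla f(x^*)=0$, no run is stalled and we take $M_\alpha$ empty. Otherwise we use the classical Koenigs linearization. The map $\Phi_\alpha$ is a damped Newton map for a $C^2$ system with nonsingular Jacobian. It is $C^1$, with
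$$\Phi_\alpha'(z)=(1-\alpha)I+O(\varepsilon).$$
On a small ball $B$ around $z^*$, each of the finitely many maps with $\alpha\le\frac12$ is a contraction with nonsingular derivative.

The maps $(1-\alpha)^{-k}(\Phi_\alpha^k-z^*)$ vanish at $z^*$. Their derivatives are products of matrices whose distances from $I$ decay geometrically. They therefore converge in $C^1(B)$ to a map $\Psi_\alpha$ with $\Psi_\alpha'(z^*)=I$. After shrinking $B$, the set
$$M_\alpha=\{z\in B:(\nabla f(x^*),0)^T\Psi_\alpha(z)=0\}$$
is a $C^1$ hypersurface. A stalled run with final step size $\alpha$ has $t_k=O((1-\alpha)^k)$. By (15), its late iterates lie in $M_\alpha$. This proves (a).

*Step 4: almost every start.* For $z_0$ close enough to $z^*$, the ratio $\tau_0/t_0^2$ is large. As in Steps 1 and 2, until a full step is accepted, the switching condition holds and the funnel rejects nothing. Since $H$ is uniformly positive definite and $\Delta m(d)\ge0$, the last line of (13) shows that every $\alpha$ below a fixed constant passes the Armijo test. So restoration is not called if $\alpha_{\min}$ is small.

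A run with no full step thus stays in $B$ and is stalled. Its starting point lies in the preimage of some $M_\alpha$ under a finite composition of the damped maps. These compositions are countably many local diffeomorphisms, so such points form a null set. Lemma 2 gives the last assertion. ∎

## 5 Insights from an Illustrative Example

For $n\ge2$, $p\in\mathbb R$, and a Euclidean unit vector $v$, consider
$$\min_x\ p\,(x^Tx-1)-v^Tx\quad\text{s.t.}\quad x^Tx-1=0 .$$
The example of [6, 10] has $n=2$ and $p=2$. The objective restricted to the feasible set does not depend on $p$. We have
$$x^*=v,\qquad\lambda^*=p-\tfrac12,\qquad W=I,\qquad\nu\equiv2p-1.$$

For $p\ne\frac12$ the form $q$ is definite. Since $m=1$, Lemmas 2 and 3(c) also exclude late restoration calls in a convergent trust-region run. For the default parameters, put $p_+=(1+\nu_+)/2\approx3.1995$. The theorems give the following behavior.

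| Range of $p$ | Trust-region method | Line-search method (small $\alpha_{\min}$) |
|---|---|---|
| $p<-671/128$ | linear with ratio $7/8$ from an open set of states | Q-quadratic from almost every nearby start |
| $-671/128<p<p_+$, $p\ne\frac12$ | Q-quadratic for every run converging to $z^*$ | Q-quadratic from almost every nearby start |
| $p>p_+$ | linear with ratio $3/4$ from an open set of states | Q-quadratic from almost every nearby start |

Thus neither threshold can be improved in any dimension.

The published example lies in the middle row. For a feasible start near the solution, the scalar model with $\nu=3$ and $a=0$ gives the accepted fractions $\frac14,\frac12,1$. The trust-region run in [10, Table 2] shows the same pattern of two truncated steps followed by full steps. Raising $p$ from $2$ to $4$ gives a problem on which the effect is permanent.

## 6 Conclusion

Rejection of the Newton step near a solution does not by itself make the funnel method slow. With a trust region, the method corrects itself throughout an explicit interval of curvature ratios, and stable linear convergence appears beyond either endpoint. With a line search, permanent backtracking is confined to hypersurfaces.

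The thresholds are specific to the radius rule of Section 2.3. We have not treated active bounds, the two endpoints, or problems whose softest directions lie inside the interval while another aligned direction lies outside. For the line search with a form $q$ that is not definite, Theorem 3 does not give a rate.
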